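\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wn}{\mathbf{n}}
\newcommand{\ngl}{\mathrm{neg}}
\newcommand{\un}{\mathrm{un}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Per}{Per}

\title{Distance flexibility in balanced planar matching:\\ equal radii are optimal at large budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform has $n$ supply nodes and $n$ demand nodes, placed independently and uniformly in the unit square. Before the locations are revealed, it divides a budget of service radius among the supply nodes to maximize the expected size of a maximum matching. Ameen and Yu found an asymptotically optimal allocation when the normalized budget per node tends to zero, and left the other regimes open. We solve this planar problem for every sufficiently large fixed budget per node. Equal radii are asymptotically optimal among all allocations, with no cap on individual radii, and any allocation whose average deviation from equal radii stays positive loses a number of matches linear in $n$. We also show that the radius budget is a boundary case: under a budget on the sum of the $\alpha$-th powers of the radii, equal radii are asymptotically optimal at all large budgets if and only if $\alpha\ge1$.
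\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A delivery drone or an electric vehicle can serve only the requests that its energy allows it to reach. A platform that divides a stock of energy across its fleet is therefore dividing a total amount of service radius, often before it knows where vehicles and requests will be.

The best division depends on what is being rationed. Under a budget on total service \emph{volume}, more uniform bounded allocations perform better~\cite{ASY}. Under a budget on total service \emph{radius}, this principle fails: Ameen and Yu~\cite{AY} show that a small budget should be concentrated on few nodes. At large budgets they compare pairs of allocations, one of which leaves a positive fraction of supply idle. Their results identify an optimal allocation only when a vanishing fraction of demand is served.

We study the opposite regime, in the plane and in their model with equal numbers of supply and demand nodes. Our question is: \emph{Once the budget suffices to serve nearly all demand, can an unequal allocation still outperform equal radii?}

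There is reason to think that it can. At large budgets, demand goes unserved mainly because of random imbalances between distant regions. The capacity of a fleet to carry supply across a straight line depends only on its total radius, so all allocations tie in this respect. Meanwhile, a few nodes of very long range use little of the budget and can reach distant pockets of unserved demand. The comparison must also be very accurate, since equal radii already leave an exponentially small fraction of demand unserved.

Our first result shows that the answer is no. Beyond a finite budget per node, equal radii are asymptotically optimal, and they are essentially the only optimal choice. The competing allocations are unrestricted, and their largest radii may grow with the market.

Our second result shows that this conclusion holds at the edge of its range. If a radius $r$ costs $r^\alpha$, then equal radii are optimal at all large budgets exactly when $\alpha\ge1$. For each $\alpha<1$, a small long-range fleet does better.

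\subsection{Related literature}

\paragraph{Allocation of spatial flexibility.}
The design of compatibility graphs goes back to~\cite{JG}. The closest works are~\cite{ASY,AY}, discussed further below. From~\cite{ASY} we take the idea of studying the probability that one additional supply node enlarges the matching, as a function of its range.

\paragraph{Planar matching and random interfaces.}
Two samples of $n$ uniform points in a square of area $n$ can be matched with average distance of order $(\log n)^{1/2}$~\cite{AKT}, and with maximum distance of order $(\log n)^{3/4}$~\cite{LS}; see~\cite{Tal}. Ding and Wirth~\cite{DW} relate the latter exponent to the random field Ising model. We use their Gaussian form of the Leighton--Shor estimate, and their device of splitting a closed curve into two arcs with rounded endpoints. Curves that minimize length against white noise are studied in~\cite{RW,OPW,COP}. Coarse-graining with winding numbers, anisotropic rescaling, and the accumulation of length across scales all appear in this literature. These works do not consider the allocation of radii.

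\paragraph{Parallel sets.}
We use classical properties of the area of the $r$-neighborhood of a set~\cite{Kne,SzN}. Minimizers of a closely related nonlocal perimeter, including density estimates, are studied in~\cite{CDNV}. Our local estimates follow standard methods for minimal surfaces~\cite{Mag}.

\subsection{Problem setup}

We use the model of~\cite{AY} in dimension two. Supply locations $s_1,\dots,s_n$ and demand locations $d_1,\dots,d_n$ are independent and uniform on $[0,1]^2$. The platform fixes $\mathsf R=(r_1,\dots,r_n)\in[0,\infty)^n$ in advance, and supply $i$ is compatible with demand $j$ when
\[
\|s_i-d_j\|_2\le r_i\,n^{-1/2}.
\]
Let $\mu_n(\mathsf R)$ be the expected size of a maximum matching. For a budget $b$ per node and an exponent $\alpha>0$, set
\[
U_n(b):=\mu_n(b,\dots,b),\qquad
\OPT_n(b):=\max_{\sum_i r_i=nb}\mu_n(\mathsf R),\qquad
\OPT_{n,\alpha}(b):=\max_{\sum_i r_i^\alpha\le nb^\alpha}\mu_n(\mathsf R).
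\]

\subsection{Main results}

\begin{theorem}[Optimality of equal radii]\label{thm:main}
In the balanced planar model above, there is $b_*<\infty$ such that, for every fixed $b\ge b_*$,
\[
\lim_{n\to\infty}\frac{\OPT_n(b)-U_n(b)}{n}=0.
\]
Moreover, for every $\theta>0$ there is $\gamma=\gamma(b,\theta)>0$ such that, for all large $n$, every allocation with $\sum_i r_i=nb$ and $\sum_i|r_i-b|\ge\theta n$ satisfies $\mu_n(\mathsf R)\le U_n(b)-\gamma n$.
\end{theorem}

\begin{remark}[Scope]
The limit is exactly zero at each fixed $b\ge b_*$. Some lower bound on $b$ is needed, because equal radii are suboptimal at small fixed budgets~\cite{AY}. We do not compute $b_*$, and we do not treat intermediate budgets or higher dimensions.
\end{remark}

\begin{theorem}[The critical exponent]\label{thm:alpha}
In the same model, if $\alpha\ge1$ and $b\ge b_*$, then $\OPT_{n,\alpha}(b)-U_n(b)=o(n)$. If $0<\alpha<1$, then for every $b$ that is sufficiently large in terms of $\alpha$,
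\[
\limsup_{n\to\infty}\Big(1-\frac{\OPT_{n,\alpha}(b)}n\Big)\le e^{-b^{3/2}}<\lim_{n\to\infty}\Big(1-\frac{U_n(b)}n\Big).
\]
\end{theorem}

\paragraph{Discussion and comparison to~\cite{ASY,AY}.}
Theorem~\ref{thm:main} answers the open question of~\cite{AY} for large budgets in the plane. The uniformity principle of~\cite{ASY} covers costs that are convex in area, that is, $\alpha\ge2$. Theorem~\ref{thm:alpha} shows that at large budgets the boundary for optimality of equal radii is $\alpha=1$.

The value of an additional supply node is always concave in its service area, but need not be concave in its radius. The marginal value of radius $r$ is the boundary length of the $r$-neighborhood of the underserved demand. As $r$ grows, this length increases around small islands of underserved demand and decreases along rough boundaries. If $u$ is the unserved fraction, we show that islands much smaller than $1/u$ are very rare, and that the boundary of larger regions is rough enough to outweigh them. We then compare allocations in three stages: radii polynomial in $b$, radii almost as large as $1/u$, and arbitrary radii.

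\section{Proof of the optimality theorem}

We write $|F|$ for area or cardinality, $B(x,r)$ for a closed disc, and $F^r=\{x:d(x,F)\le r\}$. The letters $c,C$ denote positive absolute constants. The meaning of ``large $b$'' may depend on any parameters that have been fixed.

\subsection{The marginal value of radius}

Let $\nu$ be a probability measure on $[0,\infty)$. On a flat torus of side $L$, take independent Poisson processes of supply and demand nodes of intensity one. Give the supply nodes independent radii with law $\nu$. The \emph{density} of a quantity is its expected total divided by $L^2$.

Let $u_L(\nu)$ be the density of demand left unmatched by a maximum matching. It is also the density of unmatched supply. It does not increase when radii are raised, and it changes by at most $q$ when a fraction $q$ of the radii is altered. Isolated supply nodes give
\begin{equation}\label{eq:isolated}
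u_L(\nu)\ge\int e^{-\pi r^2}\,\nu(dr).
\end{equation}
We abbreviate $u_L(\delta_b)$ to $u_L(b)$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*),nosep]
\item The limit $u(\nu)=\lim_{L\to\infty}u_L(\nu)$ exists and is weakly continuous. If the empirical law of $\mathsf R_n$ converges weakly to $\nu$, then $\mu_n(\mathsf R_n)/n\to1-u(\nu)$.
\item For large $b$, $u(b)\le e^{-cb^{4/3}}$.
\item Suppose $\nu$ has mean $b$ and support in $[0,R]$, where $R\ge1$. If $u_L(\nu)\le1/\xi$ and $R^4\le\xi\le\sqrt L$, then $\log\xi\le C(1+b)^{4/3}$. In particular, $u(b)\ge e^{-Cb^{4/3}}$ for large $b$.
\end{enumerate}
\end{lemma}

We will prove that, for large $b$,
\begin{equation}\label{eq:goal}
u(\nu)>u(b)\qquad\text{for every }\nu\ne\delta_b\text{ with mean at most }b.
\end{equation}
This implies Theorem~\ref{thm:main}. Indeed, take feasible allocations with $\mu_n(\mathsf R_n)\ge U_n(b)-o(n)$ along a subsequence. Their empirical laws are tight, and by \eqref{eq:goal} every limit is $\delta_b$. Hence $\mu_n(\mathsf R_n)=U_n(b)+o(n)$ and $\sum_i|r_i-b|=2\sum_i(b-r_i)_+=o(n)$.

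Let $D$ be the set of demand nodes missed by some maximum matching, and let $N(X)$ denote the neighbors of $X$. The following facts are standard~\cite[Chapter 3]{LP}.
\begin{enumerate}[label=(F\arabic*),nosep]
\item $D$ is the smallest maximizer of $|X|-|N(X)|$ over sets of demand nodes. The maximum is the number of unmatched demand nodes.
\item Every maximum matching matches all of $N(D)$ into $D$, and all demand outside $D$ to supply outside $N(D)$.
\item A new supply node enlarges the maximum matching if and only if it is adjacent to $D$. The new set $D$ is contained in the old one.
\item The nodes covered by any matching are all covered by some maximum matching.
\end{enumerate}
Define
\[
\psi(r):=\E|D^r|/L^2 .
\]
For $0<r<L/2$, the derivative $\psi'(r)$ is continuous and equals the density of the length of $\partial D^r$. By (F3) and the Mecke and perturbation formulas~\cite{LaP}, the derivative of $u_L$ at $\nu$ in the direction $\nu_1-\nu$ is $-\int\psi\,d(\nu_1-\nu)$. For $\nu=\delta_b$ they give $u_L'(b)=-\psi'(b)$.

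Let $\Lambda$ be the density of supply nodes outside $N(D)$ that are covered by every maximum matching. If $L$ and all radii are multiplied by $e^a$, then the unmatched density satisfies
\begin{equation}\label{eq:dilate}
\frac{du}{da}=-2\Lambda .
\end{equation}
To see this, keep the torus fixed and multiply both intensities by $\lambda=e^{2a}$. If $M$ is the maximum matching size, then $\lambda\,\partial_\lambda\E M$ is the expected number of nodes covered by every maximum matching. By (F2), this number is $M$ plus the number of nodes counted by $\Lambda$. Differentiating $1-\E M/(\lambda L^2)$ gives \eqref{eq:dilate}.

\subsection{The shape of the marginal value}

Fix $A\ge1$. Call $\nu$ \emph{admissible with mean $b$ and cap $R$} if
\[
\int r\,d\nu=b,\qquad \nu([0,R])=1,\qquad R\le b^A,\qquad u_L(\nu)\le e^{-b^{0.6}},\qquad L\ge e^{b^2}.
\]
A quantity is \emph{negligible}, written $\ngl$, if it is at most $e^{-c'b^2}$, where $c'>0$ depends only on fixed parameters. By Lemma~\ref{lem:basic}(c), an admissible law has $u_L(\nu)\ge e^{-Cb^{4/3}}$, which is much larger.

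Tile the torus by square \emph{cells} of side $a_0\in[b^{1/8},2b^{1/8}]$, and write $\hat X$ for the union of the cells meeting $X$. The next three statements hold for admissible $\nu$ and large $b$. They are proved in the appendices.

\begin{lemma}[Local regularity]\label{lem:reg}
Fix $A',\delta>0$ and a square $Q$ of side $b^{A'}$. Outside an event of negligible probability, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item Every unit square in $Q$ contains at most $b^2$ nodes. Every nonempty demand set $X\subset Q$ has $|N(X)|>|X|$.
\item If $z\in D$, $B(z,\ell)\subset Q$ and $\int_{[0,c\ell]}r\,d\nu\ge b/4$, then $|\hat D\cap B(z,\ell)|\ge c\ell^2$.
\item If $\rho\ge R$, $B(x,\rho/\delta)\subset Q$ and $\rho/2\le d(x,D)\le\rho$, then some half-plane $\Pi$ satisfies $|d(\cdot,D)-d(\cdot,\Pi)|\le\delta\rho$ on $B(x,\rho/\delta)$.
\item If $w\ge R^{20}$ and $B(v,2w)\subset Q\cap D^R$, then $B(v,w)$ contains fewer than $R^{10}$ supply nodes outside $N(D)$.
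\end{enumerate}
\end{lemma}

The two propositions compare $\psi$ with its tangent line at a radius $\rho\in[R/2,R]$.

\begin{proposition}[Shorter radii]\label{prop:short}
Fix $K$. The density of components of $D^\rho$ is at most $b^{-K}\psi'(\rho)+\ngl$. For $0\le r\le\rho$,
\[
\psi(\rho)-\psi(r)-(\rho-r)\psi'(\rho)\ge\min(1,\rho-r)^2\big[(b+r)^{-20}\psi'(\rho)-\ngl\big].
\]
\end{proposition}

\begin{proposition}[Longer radii]\label{prop:long}
There is an absolute constant $c_1\in(0,1)$ with the following property. Fix $K,\epsilon>0$ and write $u=u_L(\nu)$.
\begin{enumerate}[label=(\alph*),nosep]
\item For $\rho\le r\le b^{-\epsilon}/u$, we have $\psi(r)-\psi(\rho)\le(1+b^{-K})(r-\rho)\psi'(\rho)+b^{-K}ru$.
\item Let $u_0$ be the density of unmatched supply when only the supply nodes of radius strictly less than $R$ are present. If $u_0\le u/2$, then $\psi'(\rho)\ge b^{c_1}u$.
\end{enumerate}
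\end{proposition}

For $\nu=\delta_\beta$ and $R=\rho=\beta$, we have $u_0=0$. Part (b) and Lemma~\ref{lem:basic}(b) then give, for large $\beta\le b$ and sufficiently large $L$,
\begin{equation}\label{eq:decay}
-u_L'(\beta)\ge\beta^{c_1}u_L(\beta),\qquad u(\beta)\ge u(b)\exp\big(\beta^{c_1}(b-\beta)\big).
\end{equation}

\subsection{Radii of polynomial size}

We first show that equal radii win even if unequal radii receive a small discount. Let $g(r)=(r-b)^2$ for $|r-b|\le1$ and $g(r)=2|r-b|-1$ otherwise. Define the discounted cost $p(r):=r-b^{-25}g(r)$.

\begin{lemma}\label{lem:poly}
Fix $A$ and let $b$ be large. If $\nu$ is supported on $[0,b^A]$ and $s:=b-\int p\,d\nu\ge0$, then $u(\nu)\ge(1+s/b)\,u(b)$.
\end{lemma}

\begin{proof}
Take $L$ large and put $\kappa=u_L(b)$. By compactness, some $\nu$ minimizes
\[
G(\nu):=(u_L(\nu)+\kappa)\exp\Big(\frac1b\int p\,d\nu\Big)
\]
among laws on $[0,b^A]$ with $\int p\,d\nu\le b$. Comparison with $\delta_b$ gives $u_L(\nu)\le6\kappa$. By Lemma~\ref{lem:basic}(b,c), the mean $\beta$ of $\nu$ lies in $[cb,2b]$. Let $r\le R$ be the smallest and largest points of its support. Then $r\le2b$, and $\nu$ is admissible with mean $\beta$ and cap $R$.

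The law $\nu$ minimizes the linearization of $G$ over the feasible set. The constraint has a nonnegative multiplier, so for some $\lambda\ge\kappa/b$ the function $\psi-\lambda p$ attains its maximum over $[0,b^A]$ at every point of the support. Thus $\psi'(R)\ge\lambda p'(R)\ge\lambda/2$ and $\psi(R)-\psi(r)=\lambda(p(R)-p(r))$. It follows that
\[
\psi(R)-\psi(r)-(R-r)\psi'(R)\le\lambda b^{-25}\int_r^R\big(g'(R)-g'(t)\big)dt\le C\lambda b^{-24}\min(1,R-r)^2 .
\]
Since $\lambda\ge e^{-Cb^{4/3}}$, Proposition~\ref{prop:short} bounds the left side below by $c\lambda b^{-20}\min(1,R-r)^2$. Hence $r=R$, and $\nu=\delta_\beta$ with $\beta\le b$.

If $\beta<b$, then \eqref{eq:decay} gives $\partial_\beta\log G(\delta_\beta)\le-\beta^{c_1}/2+2/b<0$, contrary to minimality. So every feasible law has $G\ge G(\delta_b)=2e\kappa$, that is, $u_L(\nu)\ge(2e^{s/b}-1)\kappa$. Let $L\to\infty$.
\end{proof}

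\subsection{Radii of intermediate size}

Set $\epsilon_1=c_1/2$.

\begin{lemma}\label{lem:mid}
Let $b$ be large. If $\nu\ne\delta_b$ has mean at most $b$ and support in $[0,b^{-\epsilon_1}/u(b)]$, then $u(\nu)>u(b)$.
\end{lemma}

\begin{proof}
If $\nu$ is supported on $[0,b^{800}]$, apply Lemma~\ref{lem:poly}. Otherwise, raise the smallest radii until the mean is $b$, and suppose that $u(\nu)\le u(b)$. We will exchange each long radius for several radii of polynomial size.

\emph{The exchange.} If $\int_{r>b^{400}}r\,d\nu\ge b/4$, put $R=b^{400}$ (Case A). Otherwise put $R=b^{800}$ (Case B). Let
\[
t=\int_{r>R}r\,d\nu>0,\qquad\eta=R^{-1/10},\qquad h=\eta R,\qquad q=\frac1R\Big(\int(r-R)_+\,d\nu+C_0\eta t\Big),
\]
where $C_0$ is an absolute constant chosen below. Form $\nu'$ by lowering all radii above $R$ to $R$, and by raising to $R$ a mass $q$ of the radii in $[0,4b]$. Its mean lies in $[b-1,b+C_0\eta t]$, and $\nu'(\{R\})\ge t/R$. By \eqref{eq:isolated}, $\nu([0,\sqrt b])\le e^{-b}$, so $u(\nu')\le u(\sqrt b)+e^{-b}$. Hence $\nu'$ is admissible with cap $R$ for large $L$.

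From now on $D,\psi,\Lambda$ refer to $\nu'$. Write $u'=u_L(\nu')$, $\rho=R-h$ and $P=\psi'(\rho)$. Let $\tilde\psi(r)$ be the density of nodes of radius $R$ that lie in $D^r$, divided by $\nu'(\{R\})$. We recover the market with law $\nu$ by independently reassigning the radii of these nodes. Using $D$ as a test set in (F1) gives
\begin{equation}\label{eq:test}
u_L(\nu)\ge u'+q\big[\tilde\psi(R)-\tilde\psi(5b)\big]-\int_{r>R}\big[\tilde\psi(r)-\tilde\psi(R)\big]\nu(dr).
\end{equation}

\emph{Bounds on $\psi$.} Proposition~\ref{prop:short} gives $\psi(\rho)-\psi(r)\ge(\rho-r)P-\ngl$ for $r\le\rho$. Also,
\begin{equation}\label{eq:tangent}
\psi(r)-\psi(\rho)\le(r-\rho)P+\eta r(P+u')\qquad\text{for }\rho\le r\le3b^{-\epsilon_1}/u(b).
\end{equation}
If $u'\le3u(b)$, this is Proposition~\ref{prop:long}(a) with $\epsilon=\epsilon_1/2$. Otherwise $u_0\le u_L(\nu)\le u'/2$, because the nodes of radius less than $R$ are also present under $\nu$. Then Proposition~\ref{prop:long}(b) gives $(r-\rho)P\ge1$ for every $r$ beyond the range of part (a), and \eqref{eq:tangent} again holds.

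\emph{Bounds on $\tilde\psi$.} We claim that, with $E=C\eta(P+u'+\Lambda)$ and for $r>R$ in the support of $\nu$,
\begin{equation}\label{eq:tilde}
\tilde\psi(R)-\tilde\psi(5b)\ge R(P-E),\qquad\tilde\psi(r)-\tilde\psi(R)\le(r-R)P+rE.
\end{equation}

In Case A, tile the torus by squares of side about $h/2$. Each contains at least $cR^{0.8}$ nodes of radius $R$ in expectation. The count has relative error at most $\eta$ except with negligible probability. Thus $\tilde\psi(r_2)-\tilde\psi(r_1)$ lies between the two numbers $(1\mp\eta)[\psi(r_2\mp h)-\psi(r_1\pm h)]\mp\ngl$. The bounds on $\psi$ give \eqref{eq:tilde}.

In Case B, the Mecke formula identifies $\tilde\psi(r)$ with $\Prob(d(0,D')\le r)$, where $D'$ is the new set $D$ after adding a node of radius $R$ at the origin. By (F3), $\tilde\psi\le\psi$. Consider the event $Z$ that $d(0,D)\le\rho$ but $d(0,D')>R$. On $Z$, the value of $|D'|-|N(D')|$ in the original graph is the maximum minus one.

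On this event choose $z\in D\cap B(0,\rho)$. Add instead a node located in $\hat D\cap B(z,h/2)$, with radius in $[b^{1/4},h/2]$. It is adjacent to $D$, so it lowers the maximum by one and is covered by every maximum matching. It is not adjacent to $D'$, which is now a maximizer. By (F1), it is a node of the kind counted by $\Lambda$. These radii have $\nu'$-mass at least $1/2$, and by Lemma~\ref{lem:reg}(b) these locations fill a fraction at least $c\eta^2$ of $B(0,R)$. The Mecke formula gives $\Lambda\ge c\eta^2\Prob(Z)-\ngl$. Therefore
\[
\tilde\psi(R)\ge\psi(\rho)-C\eta^{-2}\Lambda-\ngl .
\]
Since $\eta^{-2}\le\eta R$, this gives \eqref{eq:tilde}.

\emph{Conclusion.} Substitute \eqref{eq:tilde} into \eqref{eq:test} and use $qR\le2t$. For $C_0$ large enough,
\[
u_L(\nu)\ge u'+C_0\eta tP-3tE\ge u'-C_0\eta t\,(u'+\Lambda).
\]
It remains to remove $\Lambda$. Put $\kappa=2C_0\eta t$. For $0\le a\le b^2\kappa$, multiply $L$ and all radii in $\nu$ and $\nu'$ by $e^a=1+o(1)$, and let $\varphi(a)$ be the resulting value of $u'$. The argument above applies to each dilated pair, and by \eqref{eq:dilate} dilation does not increase $u_L(\nu)$. Hence
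\[
y(a):=(1-\kappa)\varphi(a)-u_L(\nu)\le-\kappa\varphi'(a).
\]
So $y(0)\le2\kappa$ and $y'\le-(1-\kappa)y/\kappa$, which gives $y(b^2\kappa)\le2\kappa e^{-b^2/2}$. Let $\nu''$ be the dilation of $\nu'$ at $a=b^2\kappa$. Letting $L\to\infty$, we obtain
\[
u(\nu)\ge(1-\kappa)u(\nu'')-2\kappa e^{-b^2/2}.
\]
The mean of $\nu''$ is at most $b+Cb^3\eta t$, and $\int g\,d\nu''\ge t$. As $\eta\le b^{-40}$, Lemma~\ref{lem:poly} gives $u(\nu'')\ge(1+b^{-26}t/2)u(b)$. Since $\kappa\le Cb^{-40}t$, we conclude that $u(\nu)>u(b)$, a contradiction.
\end{proof}

\subsection{Arbitrary radii}

We now prove \eqref{eq:goal}. Suppose $\nu\ne\delta_b$ has mean at most $b$ and $u(\nu)\le u(b)$. For $0\le s\le b/2$, define
\[
\ell_s:=\frac{b^{-\epsilon_1}}{u(b-s)},\qquad
\tau(s):=\int_{r>\ell_s}r\,d\nu=\ell_s\,\nu((\ell_s,\infty))+\int_{\ell_s}^\infty\nu((\ell,\infty))\,d\ell .
\]
Then $\ell_s$ is continuous and decreasing, $\tau$ is nondecreasing, and $\tau(0)>0$ by Lemma~\ref{lem:mid}.

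If $\tau(s)\ge s$, set all radii above $\ell_s$ to zero and apply Lemma~\ref{lem:mid} with budget $b-s$. This yields
\[
\nu((\ell_s,\infty))\ge u(b-s)-u(b)=b^{-\epsilon_1}\Big(\frac1{\ell_s}-\frac1{\ell_0}\Big).
\]
Suppose that $\tau(s)\ge s$ for all $s\in[0,s_1]$. Integrating the last bound and using \eqref{eq:decay} gives
\[
\tau(s_1)\ge b^{-\epsilon_1}\log(\ell_0/\ell_{s_1})\ge b^{-\epsilon_1}(b/2)^{c_1}s_1\ge3s_1 .
\]
Thus $\tau(s)\ge s$ on $[0,\min(3s_1,b/2)]$. Starting from $s_1=\min(\tau(0),b/2)$ and iterating, we reach $\tau(b/2)\ge3b/2$, which exceeds the mean of $\nu$. This proves \eqref{eq:goal} and Theorem~\ref{thm:main}.

\section{Proof of the critical exponent theorem}

For $\alpha\ge1$, Jensen's inequality shows that every feasible allocation has $\sum_ir_i\le nb$, so Theorem~\ref{thm:main} applies. For $\alpha<1$ we use a standard dyadic estimate, which is also needed in Appendix~\ref{app:local}. Here $\Per(F;Q)$ is the length of $\partial F$ in the interior of $Q$.

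\begin{lemma}\label{lem:haar}
Divide a square $Q$ dyadically a finite number of times, and let $F$ be a union of the smallest squares. For a signed measure $\Xi$, let $M_\ell$ be the largest value of $|\Xi(Q')|$ over the dyadic squares $Q'$ of side $\ell$. Then
\[
\Big|\Xi(F)-\frac{|F|}{|Q|}\Xi(Q)\Big|\le C\Per(F;Q)\sum_\ell\frac{M_\ell}{\ell}.
\]
\end{lemma}

\begin{proof}
Expand $\one_F$ in dyadic martingale differences. On a square $Q'$ of side $\ell$, the averages of $\one_F$ over the four children differ by at most $C\Per(F;Q')/\ell$. Sum over $Q'$ and then over $\ell$.
\end{proof}

Let $R=b^{5/(1-\alpha)}$, $q=R^{-\alpha}$ and $\nu=(1-q)\delta_{b/2}+q\delta_R$. Then $\int r^\alpha d\nu<b^\alpha$ for large $b$, and $qR=b^5$. Group squares of side $b/8$ dyadically into blocks of side in $[R/8,R/4]$. Group the blocks into a square $Q$ of $N\times N$ blocks, where $N$ is a power of two of order $e^{b^{1.6}}$. With probability at least $1-1/N$, in every dyadic square of side $\ell\ge b/8$, the numbers of demand, short-range and long-range nodes are within $b^{0.9}\ell$ of their means. Work on this event.

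Each block has more demand than short-range supply. Take a set of short-range nodes in a block, and let $F$ be the union of the smallest squares that it meets. Its neighbors include all demand in $F$ and in the adjacent squares of the block. The adjacent squares contribute at least $cb$ per unit of relative perimeter. By Lemma~\ref{lem:haar}, the shortage of demand in $F$ is at most $Cb^{0.9}\log R$ per unit. Hall's theorem therefore matches every short-range node within its block.

Now take a set of remaining demand nodes, meeting a union $F$ of blocks. It is adjacent to all long-range nodes in $F$ and in the adjacent blocks. Let $W$ count demand minus supply. By Lemma~\ref{lem:haar}, the size of the set exceeds the number of its long-range neighbors in $Q$ by at most
\[
W(F)-cb^5\Per(F;Q)\le|W(Q)|+(Cb^{2.5}-cb^5)\Per(F;Q)\le|W(Q)|.
\]
Hence $u(\nu)\le C/N\le e^{-b^{3/2}}$. Lemma~\ref{lem:basic}(a,c) completes the proof of Theorem~\ref{thm:alpha}.

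\appendix

\section{Supplemental proofs for the local estimates}\label{app:local}

We use Kneser's lemma~\cite{Kne}: for compact $F\subset\mathbb R^2$, the area $|F^r|$ is a concave function of $r^2$. We also use Talagrand's inequality for Poisson processes~\cite{RB}. It states that if $Z$ is the largest absolute centered Poisson integral over a finite family of functions with $|f|\le\beta$ and $\int f^2\le v$, then
\begin{equation}\label{eq:tal}
\Prob\big(Z\ge2\E Z+C\sqrt{vx}+C\beta x\big)\le e^{-x}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:basic}(a,b)}

Let $m_K(\nu)$ be the expected matching size per unit area of the Poisson market restricted to a square of side $K$. It is weakly continuous, because ties between a distance and a radius have probability zero. Rescale the original model to unit intensity. Its restriction to a square of side $K$ converges in law to the Poisson market, with uniformly integrable node counts.

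Partition either model into such squares. Asymptotically, the fraction of service discs that leave their square is at most $e_K(\nu)=\int\min(1,4r/K)\,d\nu$. So all limit points of $1-u_L(\nu)$ and of $\mu_n(\mathsf R_n)/n$ lie in $[m_K,m_K+e_K]$. Both endpoints are continuous in $\nu$, and $e_K\to0$. This proves (a).

By~\cite{LS}, two uniform samples of size $n$ in a square of area $n$ can be matched within distance $C(\log n)^{3/4}$ with probability at least $1-1/n$. Apply this in squares of side $K=e^{cb^{4/3}}$, after discarding the surplus of the larger side, whose mean is $O(K)$. This proves (b).

\subsection{A uniform counting estimate}

Let $\nu$ be admissible and put $r_0=b^{1/4}$. By \eqref{eq:isolated}, $\nu([0,r_0])\le e^{-\sqrt b}$. We work in the square $Q^+$ of side $b^{A'+1}$ concentric with $Q$, and we may assume $A'\ge A$. Define
\[
\cE_\rho(F):=\int_{[0,\rho]}|F^r\setminus F|\,\nu(dr),\qquad\cE:=\cE_R .
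\]
Call $\rho\le b^{A'+1}$ \emph{sufficient} if it is a power of two and $\int_{[0,\rho]}r\,d\nu\ge b/8$. Then $\nu([0,\rho])\ge1/16$, and the Brunn--Minkowski inequality gives, for $F\neq\emptyset$,
\begin{equation}\label{eq:BM}
\cE_\rho(F)\ge cb\sqrt{|F|}+\pi\int_{[0,\rho]}r^2\,d\nu\ge cb\sqrt{|F|}+cb^2 .
\end{equation}

\begin{lemma}\label{lem:count}
Fix $\epsilon>0$. Outside an event of negligible probability, the following holds for all sufficient $\rho$ and all nonempty unions of cells $F\subset Q^+$. The number of demand nodes in $F$ is within $\epsilon\cE_\rho(F)$ of $|F|$. For $f\equiv1$ or $f(r)=r/\rho$, and for $j\in\{0,2a_0\}$,
\[
\Big|\sum_{s:\,r_s\le\rho}f(r_s)\one_{\{d(s,F)\le r_s-j\}}-\int_{[0,\rho]}f(r)|F^r|\,\nu(dr)\Big|\le\epsilon\,\cE_\rho(F).
\]
\end{lemma}

\begin{proof}
Fix $\rho,f,j$, and let $Z$ be the supremum over $F$ of the error divided by $\cE_\rho(F)$. Radii at most $r_0$ contribute $o(1)$ to $\E Z$. Split $(r_0,\rho]$ into $O(\log b)$ intervals of the form $(r,(1+\epsilon)r]$. Consider one of them, of mass $q$, and put $P_r=|F^r\setminus F|/r$.

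The sets $F^{r_s}$ and $F^{r_s-j}$ for this interval lie between two unions of grid squares of side $\epsilon r$. The boundary squares of these unions lie in $F^{(1+5\epsilon)r}\setminus F^{(1-5\epsilon)r}$. By Kneser's lemma, their areas differ by at most $C\epsilon rP_r$ and their perimeters are at most $CP_r$. By Lemma~\ref{lem:haar} and Poisson tail bounds, the error for the interval is at most $C\epsilon qrP_r+Z'P_r$, where $Z'$ does not depend on $F$ and
\[
\E Z'=O\big((\sqrt q+1/r)\log^2b\big).
\]
The terms $qrP_r$ sum to at most $\cE_\rho(F)$. Kneser's lemma also gives $P_r/r\le P_{r_0}/r_0\le C\cE_\rho(F)/r_0^2$, so $\sqrt q\,P_r\le C\cE_\rho(F)/r_0$. Hence $\E Z\le C\epsilon+o(1)$. For the demand count, use Lemma~\ref{lem:haar} and $\Per(F)\le C|F^{a_0}\setminus F|/a_0\le C\cE_\rho(F)/a_0$.

By \eqref{eq:BM}, the normalized functions have $\beta\le C/b^2$ and $v\le\sup_F(|F|+\cE_\rho(F))/\cE_\rho(F)^2\le C/b^2$. Apply \eqref{eq:tal} with $x=\epsilon^2b^2$, take a union bound, and rescale $\epsilon$.
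\end{proof}

Let $N_\rho(X)$ denote the neighbors of $X$ with radius at most $\rho$. On the event of the lemma, every nonempty demand set $X$ with $\hat X\subset Q^+$ satisfies
\begin{equation}\label{eq:expand}
|N_\rho(X)|-|X|\ge(1-2\epsilon)\cE_\rho(\hat X)-\nu((\rho,\infty))\,|\hat X| .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:reg}}

Part (a) follows from Poisson tail bounds and from \eqref{eq:expand} with $\rho\ge R$.

\paragraph{Proof of (b).}
Put $X_\ell=D\cap B(z,\ell)$, $F_\ell=\hat X_\ell$ and $y(\ell,\rho)=\cE_\rho(F_\ell)/b$. By (F2), $|N_\rho(X_{\ell'})|-|X_{\ell'}|$ is at most the number of nodes of $N_\rho(X_{\ell'})$ matched outside $B(z,\ell')$. A node $s$ is counted only for $\ell'$ in an interval of length $2r_s$. Let $\rho$ be sufficient and $\rho\le\Delta\le\ell$. Averaging \eqref{eq:expand} gives an $\ell'\in[\ell-\Delta,\ell]$ with
\begin{equation}\label{eq:cacc}
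y(\ell',\rho)\le\frac{C|F_\ell|}{\rho}+\frac C{b\Delta}\sum_{s\in N_\rho(X_\ell)}r_s\le\frac{C|F_\ell|}\rho+\frac{C\rho}\Delta\,y(\ell,\rho).
\end{equation}
The last step uses Lemma~\ref{lem:count}, which bounds the sum by $b|F|+2\rho\cE_\rho(F)$ for any union of cells $F\supset F_\ell$.

We claim that there are constants $K,\eta_0$ such that $y(\ell,\rho)>\eta_0\rho$ whenever $\ell\ge2K\rho$ and $\int_{[0,\rho]}r\,d\nu\ge b/4$. Suppose that $y(\ell,\rho)\le\eta\rho$ with $\eta\le\eta_0$. By \eqref{eq:BM}, $|F_\ell|\le C\eta^2\rho^2$ and $\int_{(\rho/2,\rho]}r\,d\nu\le\eta b$. Take $\Delta=K\rho$, with $K$ large and $\eta_0$ small. Then \eqref{eq:cacc} gives
\[
y(\ell',\rho/2)\le y(\ell',\rho)\le(\eta/2)(\rho/2).
\]
Iterate, halving $\rho$ and $\eta$. The value of $\ell$ falls by at most $2K\rho$ in total, and $\int_{[0,\rho]}r\,d\nu$ falls by at most $2\eta_0b\le b/8$. So $\rho$ remains sufficient as it tends to zero, which is impossible.

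Now suppose $|\hat D\cap B(z,\ell)|<c\ell^2$. Choose a power of two $\rho$ with $\ell/\rho\in[K',2K']$, where $K'$ is large and $c$ is much smaller than $K'^{-2}$. Apply \eqref{eq:cacc} three times with $\Delta=\ell/5$, starting from $\ell-2a_0$. In the first application, bound the sum by $Cb\ell^2$, taking $F$ to cover the whole disc. The successive bounds on $y$ are $C\ell$, then $C\rho$, then $C(cK'^2+1/K')\rho\le\eta_0\rho$. This contradicts the claim.

\paragraph{Proof of (d).}
Put $e(F)=|F^{r_0/2}\setminus F|$, and consider unions of cells with $e(F)\ge\max(R^2b^3,c|F|/R^2)$. The proof of Lemma~\ref{lem:count}, now with $\beta,v\le C/b^3$, shows that the demand count in $F^{r_0/2}$ and the supply count in $F$ are within $e(F)/4$ of the respective areas. Also, $Q^+$ contains at most $b^2$ nodes of radius at most $r_0$. These statements fail with negligible probability.

For $\ell\le2w$, let $S_\ell$ be the supply in $B(v,\ell)$ outside $N(D)$. Let $F$ be the union of the cells containing its members of radius above $r_0$. Each such member is within $R$ of a point of $D$, and $D$ misses $F^{r_0/2}$. So every point of $F$ is within $2R$ of a unit disc contained in $F^{r_0/2}\setminus F$, which gives $e(F)\ge c|F|/R^2$.

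If $|S_\ell|\ge R^{10}$, then $|F|\ge R^{10}/(Cb^2)$, and the counting estimates give $|N(S_\ell)|\ge(1+cR^{-2})|S_\ell|$. By (F2), $|S_{\ell+2R}|\ge|N(S_\ell)|$. Thus $|S_w|\ge R^{10}$ would force $|S_{2w}|\ge e^{cw/R^3}$, contrary to (a).

\paragraph{Proof of (c).}
We show that the estimates of Lemma~\ref{lem:count} imply (c) once $\epsilon$ is small and $b$ is large. Otherwise there is a sequence of counterexamples with $\epsilon\to0$ and $b\to\infty$. We pass to subsequences freely.

Rescale so that $x=0$ and $\rho=1$, and let $F=\hat D$. The cell size tends to zero. Let $\lambda$ be the rescaled image of $r\,\nu(dr)/b$, a probability measure on $(0,1]$. For a closed set $G$, put
\[
\Phi^G_r=\min\Big(\frac{d(\cdot,G)}r,1\Big),\qquad\Phi^G=\int\Phi_r^G\,\lambda(dr),\qquad e_G=\int|\nabla\Phi^G_r|\,\lambda(dr)=\int\frac{\one_{G^r\setminus G}}r\,\lambda(dr).
\]
The integral of $e_G$ is a fixed multiple of $\cE(G)$, and almost everywhere
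\begin{equation}\label{eq:Phi}
|\nabla\Phi^G|\le e_G,\qquad|\Phi^G-\one_{G^c}|\le\int\one_{G^r\setminus G}\,\lambda(dr)\le e_G .
\end{equation}

\emph{Step 1: comparison with other sets.} Let $U$ be a square of cells of fixed rescaled size, and let $X=D\cap U$. Let $F'\subset U$ be a union of cells containing all points of $X$ within distance $2$ of $\partial U$, and let $X'$ be all demand in $F'$. A supply node adjacent to both $X$ and $D\setminus U$ is adjacent to $X'$. Comparing $D$ with $X'\cup(D\setminus U)$ in (F1) therefore gives $|N(X)|-|X|\le|N(X')|-|X'|$. By Lemma~\ref{lem:count},
\[
(1-2\epsilon)\cE(F\cap U)\le(1+2\epsilon)\cE(F').
\]
By Kneser's lemma and $a_0=o(r_0)$, the same holds for closed sets $F'$, with a further factor $1+o(1)$. Taking $F'=U$ gives $\int_{B(0,j)}e_F\le Cj$ for $j\ge1$.

Let $\zeta$ be a Lipschitz function with values in $[0,1]$ and compact support. Replace $F$ by $G$ on $\{\zeta>s\}$. The $r$-neighborhood of the new set agrees with $G^r$ or $F^r$, according to the side, at every $z$ for which $s\notin\zeta(B(z,r))$. Elsewhere it is contained in $F^r\cup G^r$. Integrating the comparison over $s$ yields
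\begin{equation}\label{eq:glue}
\int\zeta e_F\le\int\zeta e_G+2\int\lambda(dr)\int_{F^r\triangle G^r}\sup_{B(z,1)}|\nabla\zeta|\,dz+o(1).
\end{equation}
Choose $K\to\infty$ so slowly that these bounds hold uniformly within $B(0,K^2)$.

\emph{Step 2: the scale $K$.} By \eqref{eq:Phi} and compactness in $BV$, the sets $F/K$ converge locally in measure to a set $E$. The correspondingly rescaled measures $e_F\,dz/K$ converge to a measure $\mathfrak m\ge|\nabla\one_E|$. Apply \eqref{eq:glue} to dilations of smooth sets and then approximate. For every $G$ of locally finite perimeter,
\[
\int\zeta\,d\mathfrak m\le\int\zeta\,d|\nabla\one_G|+2\|\nabla\zeta\|_\infty\,|(E\triangle G)\cap\operatorname{supp}\nabla\zeta| .
\]
Hence $\mathfrak m=|\nabla\one_E|$, and $E$ minimizes perimeter under compact perturbations. In the plane, such a set is a half-plane, empty, or everything~\cite[Chapter 28]{Mag}. Rotate, and reduce $K$ by a constant factor if necessary. On $[-3,3]^2$, the set $E$ is then $\{z_2\le0\}$, empty, or everything. In each case the \emph{excess} $e_F-\partial_2\Phi^F\ge0$ has integral $o(K)$ over $[-2K,2K]^2$.

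\emph{Step 3: a good frame.} Suppose $E=\{z_2\le0\}$. By averaging, choose a rectangular frame formed by four strips of width $4$, at distances between $K$ and $2K$ from the origin, with these properties. On each strip, $F\triangle KE$ has area $o(K)$. On each horizontal strip, $\int e_F=o(1)$. On each vertical strip, the excess has integral $o(1)$. We claim that some half-plane $\Pi$, whose boundary has slope $o(1)$, satisfies
\begin{equation}\label{eq:frame}
\int_{\rm frame}\Big(|\Phi^F-\Phi^\Pi|+\int\one_{F^r\triangle\Pi^r}\,\lambda(dr)\Big)=o(1).
\end{equation}
On a horizontal strip, apply \eqref{eq:Phi} and the Poincar\'e inequality to overlapping $4\times4$ squares. In each square, either $F$ or its complement has area at most $C\int e_F$. The choice is the same in all the squares, and it agrees with $E$. This gives \eqref{eq:frame} on these strips.

In a vertical strip, choose a vertical line with excess $o(1)$ that meets $F$ in the bottom strip. We may also require that, along its part in the top strip, $\one_F+e_F$ has integral $o(1)$. It then misses $F$ there, since a passage of $\Phi_r^F$ from $0$ to $1$ contributes at least one to that integral. Let $h$ be the height of its highest point in $F$, and put $\Pi_h=\{z_2\le h\}$.

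Let $\eta_r$ be the integral of $|\nabla\Phi_r^F|-\partial_2\Phi_r^F$ along the line, so that $\int\eta_r\,d\lambda=o(1)$. The line meets $F^r\setminus F$ in length at most $r(1+\eta_r)$, of which the interval $(h,h+r)$ accounts for $r$. Take one $r$ with $\eta_r=o(1)$. Then $\Phi^F_r$ cannot reach $1$ below height $h$, so $F$ and $\Pi_h$ differ on the line in length $o(1)$. For every $r$, since $\Phi_r^F$ is $1/r$-Lipschitz, $|\Phi_r^F-\Phi_r^{\Pi_h}|$ now has integral at most $C\eta_r+o(1)$ on the line.

On the strip, $\int e_F\le4+o(1)$, so Cauchy--Schwarz gives $\int\lambda(dr)\int|\partial_1\Phi_r^F|=o(1)$. Thus $\Phi_r^F-\Phi_r^{\Pi_h}$ is $o(1)$ in $L^1$ of the strip, on average over $r$. This makes $|F\setminus\Pi_h|$ and the average of $|\Pi_h^r\setminus F^r|$ tend to zero there. Finally, within the strip,
\[
|F^r\setminus\Pi_h^r|\le|\Pi_h^r\setminus F^r|+|F\setminus\Pi_h|+\big(|F^r\setminus F|-4r\big),
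\]
and the last term is at most the excess of $\Phi_r^F$. The two vertical strips give heights $h=o(K)$. The half-plane whose boundary joins them satisfies \eqref{eq:frame}.

If $E$ is empty or everything, treat all four strips like the horizontal ones and take $\Pi=\emptyset$ or $\Pi=\mathbb R^2$.

\emph{Step 4: the unit scale.} Apply \eqref{eq:glue} with $G=\Pi$ and with $\zeta$ falling from $1$ to $0$ in the middle of the frame. Let $\mathbf e\to(0,1)$ be the outer normal of $\Pi$, with $\mathbf e=(0,1)$ in the trivial cases. Since $e_\Pi=\mathbf e\cdot\nabla\Phi^\Pi$, integration by parts and \eqref{eq:frame} give
\begin{equation}\label{eq:tilt}
\int\lambda(dr)\int\zeta\,\big(|\nabla\Phi_r^F|-\mathbf e\cdot\nabla\Phi_r^F\big)=o(1).
\end{equation}
Let $d(\cdot,F)\to d(\cdot,F_\infty)$ locally uniformly, with $F_\infty$ closed. If $\lambda\not\to\delta_0$, choose $r$ bounded away from zero for which the inner integral in \eqref{eq:tilt} is $o(1)$. The limit of $\Phi_r^F$ is then a nondecreasing function of $z_2$ alone, with zero set $F_\infty$.

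If $\lambda\to\delta_0$, then $\Phi^F-\one_{F^c}\to0$ locally in $L^1$. So $F$ converges locally in measure to a set whose indicator is, by \eqref{eq:tilt}, a nonincreasing function of $z_2$. Part (b) applies at every fixed rescaled radius, and shows that $F_\infty$ is the closure of this set.

In both cases $1/2\le d(0,F_\infty)\le1$, so $F_\infty$ is a half-plane. This contradicts the choice of the sequence.\qed

\subsection{Proof of Proposition~\ref{prop:short}}

Call a point \emph{regular} if Lemma~\ref{lem:reg} holds around it, with $\delta=10^{-6}$ and $A'$ large. Let $Z=\{z:B(z,R/2)\subset D^{R/2}\}$. Let $Y$ consist of $D$ and the points of $Z$ on a fixed grid of mesh in $[1/2,1]$. Then $Y^t=D^t$ for $t\ge R/2$.

\paragraph{Counting components.}
Let $z,z'\in Y$ satisfy $|z-z'|\le2R$, with $z$ regular. We show that they lie in the same component of $Y^{10}$. This is clear if $B(z,4R)\subset D^{R/2}$. Otherwise Lemma~\ref{lem:reg}(c) applies nearby, say with $\Pi=\{z_2\le0\}$. Locally, points outside $D^{R/2}$ have height at least $R/2-\delta R$, and $Z$ lies between $\{z_2<-\delta R\}$ and $\{z_2\le\delta R\}$.

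Suppose a disc of radius $R/2$, centered outside $D^{R/2}$, contains $z+v$, where $v$ is within $45^\circ$ of the downward direction. Then $|v|\le3\delta R$ and the center is almost vertically above $z$. So the disc also contains $z$, which is impossible. Thus $Z$ locally contains a downward cone at each of $z$ and $z'$, and grid points connect them through $\{z_2<-\delta R\}$.

Consider a component of $Y^{10}$ whose points are all regular. Its points in $D$ form a nonempty set $X$ at distance more than $2R$ from the rest of $D$. By (F2), $|N(X)|\le|X|$. By Lemma~\ref{lem:reg}(a), its diameter exceeds $b^K$. It lies in its own component of $D^\rho$, which has perimeter at least $b^K$, with at most one exception on the torus. The density $\mathsf n$ of components of $Y^{10}$ therefore satisfies
\[
\mathsf n\le b^{-K}\psi'(\rho)+\ngl .
\]
This proves the first assertion.

\paragraph{The gain from corners.}
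For all but finitely many $t\in[10,\rho]$, the set $\partial Y^t$ consists of disjoint loops of circular arcs. Its total length is continuous in $t$. Consider a loop with length $\ell$, corner angles $\theta_i$ and total turning $\tau\in\{2\pi,0,-2\pi\}$. Then
\begin{equation}\label{eq:steiner}
\sum_i\theta_i=\frac\ell t-\tau,\qquad\frac{d\ell}{dt}=\frac\ell t-\sum_i2\tan\frac{\theta_i}2\le\tau-\frac1{12}\sum_i\theta_i^3 .
\end{equation}
Each component has at most one loop with $\tau=2\pi$, and loops with $\tau=0$ wind around the torus.

By Lemma~\ref{lem:reg}(a), the loop has at most $Cb^4t^4(\ell+1)$ regular corners. The other corners have negligible density. Use $\theta^3\ge\eta^2\theta-\eta^3$ with $\eta=cb^{-4}t^{-5}$. Apart from the irregular corners, this gives $\sum_i\theta_i^3\ge\eta^2\ell/(2t)-\one_{\{\tau=2\pi\}}$. The density $P(t)$ of the length of $\partial Y^t$ therefore satisfies
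\[
P'(t)\le C\mathsf n-cb^{-8}t^{-11}P(t)+\ngl .
\]
Here $P(\rho)=\psi'(\rho)$, and for $K$ large we get $P(t)\ge P(\rho)/2-\ngl$. For $r\ge10$, since $D^r\subset Y^r$,
\[
\psi(\rho)-\psi(r)\ge\int_r^\rho P(t)\,dt=(\rho-r)P(\rho)-\int_r^\rho(t-r)P'(t)\,dt .
\]
Keeping the corner term for $t\le r+1$ and taking $K$ large proves the inequality.

For $r<10$, it suffices to show that $Y^{10}\setminus D^{10}$ has area density at least $11P(\rho)-\ngl$. Every regular point of $\partial D^\rho$ is within $4R$ of a disc of radius $R$ contained in $Z$. Except with negligible probability, a fixed fraction of every such disc is at distance more than $10$ from all demand. By Kneser's lemma, $\partial D^\rho$ has length at most $CR$ in any disc of radius $6R$. So the required density is at least $cRP(\rho)-\ngl$.\qed

\section{Supplemental proofs for the large-scale estimates}

We use two results. First, let $(G_v)$ be independent standard Gaussians on $\{-N,\dots,N\}^2$, and let $\mathcal S_N=\max_A|\sum_{v\in A}G_v|/|\partial A|$, where $\partial A$ is the edge boundary. By~\cite[Theorem 1.6, Proposition 2.2 and (11)]{DW}, for $N\ge3$,
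\begin{equation}\label{eq:DW}
\E\mathcal S_N\ge c(\log N)^{3/4},\qquad\Prob\big(\mathcal S_N>C(\log N)^{3/4}+s\big)\le2e^{-s^2/2}.
\end{equation}
Second, suppose a Poisson functional $T$ depends only on a region of area $O(\ell^2)$ and changes by $O(1)$ when one node is added. By~\cite{Wu},
\begin{equation}\label{eq:wu}
\Prob(|T-\E T|\ge s\ell)\le2e^{-c\min(s^2,\,s\ell)}.
\end{equation}

Let $W$ be the counting measure of demand minus that of supply. By the $L^1$ Berry--Esseen bound, its values on disjoint sets of area $\ell^2$ can be coupled to independent $N(0,2\ell^2)$ variables, with expected absolute error at most $C$ each.

\subsection{Flux, and the proof of Lemma~\ref{lem:basic}(c)}

Orient each edge from supply to demand. Let $I(e,\gamma)$ be the signed number of crossings of a path $\gamma$ by the edge $e$, counted positively from right to left. Degenerate intersections are resolved by an infinitesimal shift of all paths. For a matching $x$, let $J_x(p,q)=\sum_{e\in x}I(e,[p,q])$. Let $\un_x(B)$ be the number of unmatched nodes in $B$, and let $W_x$ be the restriction of $W$ to unmatched nodes. For any function $g$,
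\begin{equation}\label{eq:div}
\sum_{(s,d)\in x}\big(g(d)-g(s)\big)=W(g)-W_x(g).
\end{equation}
For $|p-q|\le\ell$, define
\[
T_\ell(p,q):=\max_x\big\{J_x(p,q)-6\,\un_x(B(p,2\ell))\big\}.
\]
Adding a node changes $T_\ell$ by at most $7$, so \eqref{eq:wu} applies when $\ell\ge R$. By isotropy, $\sigma(\ell):=\E T_\ell(p,q)/\ell$ is the same for all pairs with $|p-q|=\ell$. It measures the flow of supply that can be sent across a segment while nearby nodes remain matched.

\begin{lemma}\label{lem:sigma}
Under the assumptions of Lemma~\ref{lem:basic}(c), let $m=\log(\xi/\ell)$ exceed a large constant, and let $\ell\ge\max(R^2,m)$. Then $cm^{3/4}\le\sigma(\ell)\le2b+4$.
\end{lemma}

\begin{proof}
The expected number of service discs meeting the segment is at most $2b\ell+\pi R^2$, which gives the upper bound.

For the lower bound, let $N=\lfloor e^{m/20}\rfloor$, and let $\ell_1$ be a multiple of $\ell$ in $[\xi/(2N^2),\xi/N^2]$. Consider a box of $(2N+1)^2$ squares of side $\ell_1$, and cut their sides into segments of length $\ell$. Let $x$ be a uniformly chosen maximum matching, and let $Y$ count its unmatched nodes within $2\ell$ of the box. Then $\E Y\le C\ell_1$.

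Apply \eqref{eq:div} to a union $A$ of these squares, and bound each flux by the definition of $T_\ell$. The discs $B(p,2\ell)$ have bounded overlap, so
\[
\frac{|W(A)|}{\ell_1|\partial A|}\le\frac{\max T_\ell}\ell+\frac{CY}{\ell_1},
\]
where the maximum is over at most $e^{Cm}$ oriented segments. By \eqref{eq:wu}, the right side has mean at most $\sigma(\ell)+C\sqrt m$. By \eqref{eq:DW}, the maximum of the left side has mean at least $cm^{3/4}-CN^2/\ell_1$, and $N^2\le\ell_1$.
\end{proof}

Taking $\ell=\sqrt\xi$ proves Lemma~\ref{lem:basic}(c).

\subsection{Contours and arcs}

We now work under the assumptions of Proposition~\ref{prop:long}. Let $w$ be a fixed power of $b$ with $w\ge\max(R^{20},b^{K+5})$. Put
\[
\xi=1/u,\qquad m(\ell)=\log(\xi/\ell),\qquad L_0=w^3\xi,\qquad Q_r=[-r,r]^2,\qquad\Omega=D^w .
\]
Recall that $b^{0.6}\le\log\xi\le Cb^{4/3}$. Except with negligible probability, Lemma~\ref{lem:reg} holds with $\delta=10^{-6}$ in every square of side $w^7$ meeting $Q_{3L_0}$. We work on this event and within this region. By Lemma~\ref{lem:reg}(a), at most $\sqrt w\,\ell$ edges of a matching meet a segment of length $\ell\ge R$.

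\paragraph{Contours.}
Suppose $t=d(z,D)\in[R,w^6]$. By Lemma~\ref{lem:reg}(c), the nearest points of $D$ lie almost exactly along the normal of a half-plane. So $d(\cdot,D)$ increases strictly in all directions within $45^\circ$ of the outward normal, and a step of length $t$ along it gains at least $0.9t$. This has three consequences.
\begin{itemize}[nosep]
\item In a square of side $400w$ around each of its points, $\partial\Omega$ is a single $1$-Lipschitz graph.
\item Every point of $\Omega$ at distance at least $R$ from $D$ is within $3w$ of $\partial\Omega$.
\item No loop of $\partial\Omega$ has diameter at most $w^5$. The boundary of a hole would enclose a local maximum of $d(\cdot,D)$. An outer boundary would enclose a set $X\subset D$ with $|N(X)|\le|X|$.
\end{itemize}
A \emph{contour} is a component of $\partial\Omega$ in the interior of $Q_{2L_0}$, oriented with $\Omega$ on its left. We start each closed contour at a lowest point.

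Delete $D\cup N(D)$ from the graph. Consider the remaining components that have diameter at most $w$, contain only radii less than $R$, and contain a node of $\Omega$ farther than $6w$ from $\partial\Omega$. Let $V$ be the union of these components with $D\cup N(D)$, and put $\chi=\one_V$. Then $V\subset\Omega$. By the second consequence above and Lemma~\ref{lem:reg}(d), every node of $\Omega\setminus V$ is within $6w$ of $\partial\Omega$. By (F2),
\begin{equation}\label{eq:chi}
\chi(d)\le\chi(s)\text{ on every edge, with equality on the edges of every maximum matching.}
\end{equation}
The unmatched supply in $V$ lies in the added components. Their supply nodes have radius less than $R$ and no neighbors outside them, so this unmatched supply has density at most $u_0$.

\paragraph{Arcs.}
A piece $\gamma$ of a contour, from $p$ to $q$, is an \emph{$\ell$-arc} if:
\begin{enumerate}[label=(\roman*),nosep]
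\item $\gamma$ lies in $B(p,\ell)$ and in a closed half-plane $H_q$ with $q$ on its boundary;
\item a closed half-plane $H_p$ with $p$ on its boundary contains either $\gamma$, or the preceding part of the contour, traced back from $p$ until it reaches distance $\ell$.
\end{enumerate}
It is \emph{full} if $|p-q|\ge(1-1/w)\ell$. Take a contour, or an $\ell'$-arc with $\ell'>\ell$, and cut it each time it reaches distance $\ell$ from the previous cut. This splits it into $\ell$-arcs, all but the last having chords of length exactly $\ell$.

Let $\wn_\gamma$ be the winding number of $\gamma$ closed by the segment $[q,p]$. We claim that $|\wn_\gamma|\le3$. By the Jordan curve theorem, a simple path in a convex set with both ends on the boundary has $|\wn|\le1$. This settles the case $\gamma\subset H_p$. Otherwise, extend $\gamma$ backward by a piece $\gamma'$ until it reaches the boundary of $B(p,\ell)\cap H_q$. The same observation applies to $\gamma'\gamma$, and to $\gamma'$ after intersecting with $H_p$. The function $\wn_\gamma$ differs from $\wn_{\gamma'\gamma}-\wn_{\gamma'}$ by the winding number of a triangle, which proves the claim.

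Assign each node of $\Omega\setminus V$ to a nearest point of $\partial\Omega$. Let $h_\gamma$ indicate the nodes assigned to $\gamma\setminus\{q\}$. Define
\[
g_\gamma:=h_\gamma-\wn_\gamma,\qquad\omega(\gamma):=W(g_\gamma).
\]
Then $|g_\gamma|\le4$, and $g_\gamma$ vanishes outside $B(p,\ell+6w)$.

Let $e=(s,d)$ be an edge at distance at least $100w$ from $p$ and $q$. If $e$ is within $7w$ of $\gamma$, the nearby part of $\partial\Omega$ belongs to $\gamma$. In that case $I(e,\gamma)=\one_\Omega(d)-\one_\Omega(s)$, and $h_\gamma=\one_\Omega-\chi$ at both ends of $e$. Otherwise $I(e,\gamma)$ and $h_\gamma$ vanish. By \eqref{eq:chi},
\begin{equation}\label{eq:edge}
I(e,[p,q])\le g_\gamma(d)-g_\gamma(s),\quad\text{with equality if $e$ is in a maximum matching.}
\end{equation}
The remaining edges of a matching contribute an error of at most $w^3$. So \eqref{eq:div} gives
\begin{equation}\label{eq:chord}
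J_x(p,q)\le\omega(\gamma)-W_x(g_\gamma)+O(w^3),\quad\text{with equality if $x$ is maximum.}
\end{equation}

\subsection{Small loops are rare}

Consider the scales $\ell\in(1+1/w)^{\mathbb Z}$ in $[w^4,4b^{-\epsilon}\xi]$. At scale $\ell$, let $\hat p$ range over a grid of mesh $\ell/w$ in $Q_{3L_0}$. Let $\hat q$ range over $\ell/w$-nets of $B(\hat p,\ell)$ and of its boundary circle. With $m=m(\ell)$ and a large absolute constant $C_2$, consider the following conditions.
\begin{enumerate}[label=(E\arabic*),nosep]
\item Each $T_\ell(\hat p,\hat q)$ is within $m^{2/3}\ell$ of its mean.
\item For each $\hat p$, some maximum matching $x$ has $\un_x(B(\hat p,2\ell))\le m^{2/3}\ell$.
\item Every triangle in $Q_{3L_0}$ of diameter at most $C_2\ell$ has $|W|\le m^{2/3}\ell$.
\end{enumerate}
In (E2), the minimum over maximum matchings equals the minimum over all matchings by (F4), and its mean is at most $Cu\ell^2\le C\ell$. In (E3), the supremum within a disc of radius $O(\ell)$ has mean $O(\ell)$, because triangles form a VC class.

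Let $\mathcal G(\ell)$ be the event that the local regularity above holds and that (E1)--(E3) hold at all scales up to $\ell$. Each scale requires at most $w^Ce^{2m}$ applications of \eqref{eq:wu}, each failing with probability at most $2e^{-cm^{4/3}}$. Since $\frac\epsilon2\log b\le m\le Cb^{4/3}$,
\begin{equation}\label{eq:good}
\Prob(\mathcal G(\ell)^c)\le\exp\big(-m(\ell)^{1.1}\big).
\end{equation}

\begin{lemma}\label{lem:arc}
Let $\ell$ be a scale. On $\mathcal G(\ell)$, every $\ell$-arc has $\omega(\gamma)\ge-Cm^{2/3}\ell$, and every full $\ell$-arc has $|\omega(\gamma)-\sigma(\ell)\ell|\le Cm^{2/3}\ell$. No closed contour has diameter at most $\ell$.
\end{lemma}

\begin{proof}
Choose $\hat p,\hat q$ within $5\ell/w$ of $p,q$, with $|\hat p-\hat q|=\ell$ if the arc is full. Apply \eqref{eq:div} to the two triangles between the two chords. The flux across the short sides is at most $\ell$. By (E3) and \eqref{eq:chord}, every matching satisfies
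\[
J_x(\hat p,\hat q)\le\omega(\gamma)+6\,\un_x(B(\hat p,2\ell))+Cm^{2/3}\ell .
\]
The matching in (E2) satisfies $J_x(\hat p,\hat q)\ge\omega(\gamma)-Cm^{2/3}\ell$. Together with (E1), this gives $|\omega(\gamma)-\E T_\ell(\hat p,\hat q)|\le Cm^{2/3}\ell$. Using one maximum matching for both orientations of the chord, isotropy gives $\E T_\ell\ge-C\ell$. The first two assertions follow.

A closed contour has diameter above $w^5$. Cut it at the ends of a diameter, and let $\ell$ now be the least scale that is at least this diameter. We obtain two full $\ell$-arcs with opposite chords. By \eqref{eq:chord} and (E2), their weights sum to $O(m^{2/3}\ell)$. By Lemma~\ref{lem:sigma}, each weight is at least $cm^{3/4}\ell$. This is a contradiction.
\end{proof}

\subsection{Large contours are rough}

Fix small absolute constants $\eta$ and $\theta$, chosen below in this order. Choose scales $\ell_0<\dots<\ell_k$ such that $m_j=m(\ell_j)$ equals $\eta^j(\log\xi)/10+O(1)$. Here $k$ is the last index with $m_k\ge\log^2b$. Then $m_k=O(\log^2b)$ and $k\ge c\log b$.

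At level $j$, consider the square grid of side $\ell_j$. Consider also grids of $\theta^{-1/2}\ell_j\times\theta^{1/2}\ell_j$ rectangles, one for each direction that is a multiple of $\theta$. We add one condition.
\begin{enumerate}[label=(E4),nosep]
\item For each of these grids, every integer-valued function $f$ supported in $Q_{3L_0}$ and constant on its faces satisfies $|W(f)|\le Cm_j^{3/4}\ell_j\|\nabla f\|$. Here $\|\nabla f\|$ is the sum of the absolute jumps across grid edges.
\end{enumerate}
By decomposing into level sets, it suffices to check indicators. The total error in the Gaussian coupling exceeds $\ell_j$ with probability at most $CL_0^2/\ell_j^3\le\xi^{-1/2}$. So \eqref{eq:DW} shows that (E4) fails with probability at most $e^{-\log^2b}$.

Let $x^*$ be a uniformly chosen maximum matching. Let $Y$ be the number of supply nodes in $Q_{L_0/2}\setminus V$ that it leaves unmatched.

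\begin{lemma}\label{lem:rough}
There is an absolute constant $c_1\in(0,1)$ with the following property. On $\mathcal G(3\ell_k)$ and (E4), there is a level $\ell=\ell_j$ such that, when the contours are split into $\ell$-arcs, the number $n$ of full arcs starting in $Q_{L_0/3}$ satisfies
\[
Y+\ell n\le b^{-2c_1}\operatorname{length}(\partial\Omega\cap Q_{2L_0})+wL_0 .
\]
\end{lemma}

\begin{proof}
\emph{A balance inequality.} Fix a level $\ell$, with $m=m(\ell)$. Let $n(r)$ count the full arcs starting in $Q_r$. By Lemma~\ref{lem:arc}, every arc near $Q_{L_0}$ that is not full directly follows a full one. There are at most $L_0^C$ arcs, and $L_0/\ell\ge w^3$. So some $r\in[L_0/2,L_0]$ satisfies
\[
n(r+4\ell)+1\le(1+w^{-2})(n_*+1),\qquad n_*:=n(r-4\ell).
\]
Put $Q=Q_r$. At most $2w^{-2}(n_*+1)$ arcs start within $2\ell$ of $\partial Q$. For each of them $|W(\one_Qg_\gamma)|\le w\ell$. This follows from \eqref{eq:div} with the matching in (E2), since by \eqref{eq:edge} only edges near the endpoints, or crossing the chord or $\partial Q$, contribute. Lemma~\ref{lem:arc} therefore gives
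\[
W\Big(\one_Q\sum_\gamma g_\gamma\Big)\ge\sigma(\ell)\ell n_*-Cm^{2/3}\ell(n_*+1).
\]
On $Q$ we have $\sum_\gamma g_\gamma=(1-\chi)-f$, where $f=1-\one_\Omega+\sum_\gamma\wn_\gamma$. All unmatched demand lies in $V$, so \eqref{eq:div} and \eqref{eq:chi} give $W(\one_Q(1-\chi))\le-Y+C\sqrt w\,L_0$.

The function $f$ jumps only across chords, and $|f|$ is at most one plus three times the number of arcs starting within distance $\ell$. Thus the boundary of $\one_Qf$, with multiplicity, consists of at most $C(n_*+L_0/\ell)$ oriented segments of length at most $\ell$. Round their endpoints to the square grid and replace them by grid paths of bounded length. This changes $\one_Qf$ by $O(1)$ signed triangles per segment. By (E3) and (E4), $|W(\one_Qf)|\le Cm^{3/4}(\ell n_*+L_0)$. Altogether, for an absolute constant $C_1\ge1$,
\begin{equation}\label{eq:balance}
Y+\big(\sigma(\ell)-C_1m^{3/4}\big)\ell n_*\le wL_0 .
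\end{equation}
If $\sigma(\ell_j)\ge2C_1m_j^{3/4}$ at some level, we are done. Otherwise, Lemma~\ref{lem:sigma} and a small enough choice of $\eta$ give
\begin{equation}\label{eq:drop}
\sigma(\ell_j)-\sigma(\ell_{j+1})\ge cm_j^{3/4}\qquad(0\le j<k).
\end{equation}

\emph{Each level adds length.} Write $\ell=\ell_j$, $\ell'=\ell_{j+1}$, $m=m_j$ and $N=\ell'/\ell$. Split a full $\ell'$-arc $\gamma$ into $\ell$-arcs $\gamma_i$. We claim that at least $(1+\theta^2)N$ of them are full.

Suppose not, and let $\pi$ be the polygonal path of their chords. Its length is at most $1+2\theta^2$ times the distance between its ends. By Cauchy--Schwarz, its total variation perpendicular to the nearest grid direction is at most $C\theta\ell'$. Keep every $\lceil1/\theta\rceil$-th vertex of the closed polygon, round to the rectangular grid in that direction, and join the rounded vertices by shortest grid paths. The resulting loop has at most $C\theta^{1/2}N$ edges. Its winding number differs from $\wn_\pi$ by $O(N)$ signed triangles of diameter at most $C\ell/\theta$. With $C_2=C/\theta$, conditions (E3) and (E4) give
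\[
|W(\wn_\pi)|\le C\big(\theta^{1/2}m^{3/4}+m^{2/3}\big)\ell' .
\]
Now $\omega(\gamma)=\sum_i\omega(\gamma_i)-W(\wn_\pi)$, and at least $(1-1/w)N-1$ of the $\gamma_i$ are full. Since $\sigma\le2b+4$ and $N\ge w$, Lemma~\ref{lem:arc} yields
\[
\sigma(\ell)-\sigma(\ell')\le C\theta^{1/2}m^{3/4}+Cm^{2/3}.
\]
For small $\theta$ this contradicts \eqref{eq:drop}, which proves the claim.

Iterating the claim, every full $\ell_k$-arc has length at least $\frac12(1+\theta^2)^k\ell_k\ge b^{3c_1}\ell_k$, for an absolute $c_1>0$. So $\ell_kn_*\le b^{-3c_1}\operatorname{length}(\partial\Omega\cap Q_{2L_0})$. Substitute this into \eqref{eq:balance} at level $k$, where $m_k=O(\log^2b)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:long}}

\paragraph{Part (a) for $r\le r_1:=\xi e^{-(\log^2b)/2}$.}
Let $\mathsf n(t)$ be the density of components of $D^t$. Formula \eqref{eq:steiner}, applied to $D^t$, gives $\psi''(t)\le2\pi\mathsf n(t)$. For $\rho\le t\le w$, Proposition~\ref{prop:short} gives $\mathsf n(t)\le\mathsf n(\rho)\le w^{-3}\psi'(\rho)+\ngl$.

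For $w\le t\le r_1$, components of diameter above $tw$ have density at most $\psi'(t)/(tw)+L^{-2}$. Any other component has area at least $t^2$ and contains a loop of $\partial\Omega$ of diameter at most $tw$. By Lemma~\ref{lem:arc} and \eqref{eq:good}, the density of these components is at most $t^{-2}\Prob(\mathcal G(2tw)^c)\le t^{-2}(t/\xi)^3$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:gron}
\psi'(r)\le\Big(1+\frac{C\log\xi}w\Big)\psi'(\rho)+\frac uw\qquad(\rho\le r\le r_1).
\end{equation}
Integrating proves (a) in this range.

\paragraph{Part (a) for $r_1\le r\le b^{-\epsilon}\xi$.}
The events $\mathcal G(4r)$ and (E4) hold except with probability at most $ru/w$. On these events no closed contour has diameter at most $2r$. Take the level $\ell$ from Lemma~\ref{lem:rough}, which satisfies $\ell=o(r)$. Each disc of radius $r$ centered on $\partial\Omega$ near $Q_{L_0/4}$ contains the starting points of at least $cr/\ell$ full arcs. By a covering argument, the part of $Q_{L_0/4}$ within distance $r$ of $\partial\Omega$ has area at most $Cr\ell n$. Taking expectations in Lemma~\ref{lem:rough},
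\[
\psi(r)-\psi(w)\le Cr\big(b^{-2c_1}\psi'(w)+u/w\big).
\]
Together with \eqref{eq:gron} on $[\rho,w]$, this proves (a).

\paragraph{Part (b).}
Let $\Gamma$ be the minimum, over all matchings, of the number of unmatched supply nodes in $Q_{L_0/2}$. Clearly $\E\Gamma\le uL_0^2$. Tile the torus by translates of this square, use an optimal matching for each, and drop the edges that leave their square. This gives $\E\Gamma\ge uL_0^2-CRL_0=(1-o(1))uL_0^2$.

By \eqref{eq:wu}, the standard deviation of $\Gamma$ is $O(L_0)=o(uL_0^2)$. So the complement of the event in Lemma~\ref{lem:rough} contributes $o(uL_0^2)$ to $\E\Gamma$. Also, $\Gamma$ is at most $Y$ plus the number of supply nodes in $V\cap Q_{L_0/2}$ unmatched by $x^*$, and the latter has mean at most $u_0L_0^2$. Lemma~\ref{lem:rough} now gives
\[
(1-o(1))\,u\le u_0+Cb^{-2c_1}\psi'(w).
\]
If $u_0\le u/2$, then $\psi'(w)\ge cb^{2c_1}u$, and \eqref{eq:gron} gives $\psi'(\rho)\ge b^{c_1}u$.\qed

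\end{document}
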